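# Sub-Gaussian low-rank matrix recovery in operator norm under heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

This paper constructs polynomial-time estimators of approximately low-rank matrices that obey Gaussian deviation bounds in operator norm when the noise has only a bounded conditional variance. Under the assumptions of Yu, Sun and Zhou (*Bernoulli* **30** (2024) 2326–2345), we strengthen their theorems on matrix sensing and multitask regression. Let $d$ be the sum of the matrix dimensions and $e^{-z}$ the failure probability. For multitask regression, we replace the factor $d(z+\log d)$ in their rate by $d+z$, remove the rank and the number of responses from the sample size condition, and obtain an operator norm bound that is minimax optimal at every admissible confidence level. Their Huber estimator provably misses this accuracy by a polynomial factor. For matrix sensing, we decouple $z$ from the rank and bound the covariance-weighted error in operator norm at the optimal, rank-free rate. This bound needs no knowledge of the design covariance, and only a sample size linear in the rank.

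*Keywords:* Heavy-tailed data; multitask regression; operator norm; sub-Gaussian estimation; trace regression

## 1. Introduction

Many estimation problems ask for a matrix $\Theta^*\in\mathbb R^{d_1\times d_2}$ of small rank $r$, given $n$ independent and identically distributed (i.i.d.) noisy linear measurements. Two basic instances are matrix sensing and multitask regression,

$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i\in\mathbb R\qquad\text{and}\qquad y_i=(\Theta^*)^{\mathrm T}x_i+\epsilon_i\in\mathbb R^{d_2}.\tag{1.1}$$

Put $d=d_1+d_2$. For standard Gaussian designs and Gaussian noise of scale $\sigma_0$, the best error achievable with probability $1-e^{-z}$ has order $\sigma_0\sqrt{(d+z)/n}$ in operator norm and $\sigma_0\sqrt{(rd+z)/n}$ in Frobenius norm. We ask how much of this accuracy an efficient algorithm can retain when the noise is asymmetric, heteroscedastic and has only two moments.

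Yu, Sun and Zhou [26], improving on [13], analyzed nuclear norm penalized Huber estimators in this setting. Their Theorem 3.3, on matrix sensing, gives

$$\|\widehat\Theta-\Theta^*\|_{\mathrm F}\lesssim\sigma_0\sqrt{r(d+z)/n}\quad\text{if }n\gtrsim r(d+z).\tag{1.2}$$

Their Theorem 3.5, on multitask regression, gives

$$\|\widehat\Theta-\Theta^*\|_{\mathrm F}\lesssim\sigma_0\sqrt{rd(z+\log d)/n}\quad\text{if }n\gtrsim\sqrt r\,(d+z+\log n)(z+\log d).\tag{1.3}$$

Neither theorem controls the operator norm better than the Frobenius norm. Moreover, in (1.3) the confidence parameter multiplies the dimension.

We improve both theorems under the same distributional assumptions.

The larger gain is in multitask regression. We propose a trimmed least squares estimator, computed by a short sequence of semidefinite programs, whose operator norm error is $O(\sigma_0\sqrt{(d+z)/n})$ as soon as $n\gtrsim d_1+z$. The noise coordinates may depend on each other and on $x_i$, and $d_2$ may be replaced by an effective dimension. Thresholding the singular values then gives Frobenius error $O(\sigma_0\sqrt{r(d+z)/n})$. At $z=d$ this is smaller than (1.3) by a factor $\sqrt d$. Under a further condition, met whenever the noise is independent of $x_i$, the Frobenius error has the optimal order $\sigma_0\sqrt{(rd+z)/n}$ for all $z\lesssim n$.

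For matrix sensing, we refine a Huber estimator by one sequential pass through fresh data. If $n\gtrsim rd+z$, the result has Frobenius error $O(\sigma_0\sqrt{(rd+z)/n})$ and satisfies

$$\|\Sigma(\widetilde\Theta-\Theta^*)\|_2\lesssim\sigma_0\sqrt{(d+z)/n},$$

where $\Sigma$ is the unknown covariance operator of the design. This is smaller by a factor $\sqrt r$ than what (1.2) implies.

We do not treat matrix completion, the third problem in [26].

### 1.1. Related work and paper organization

With $d_1=1$ and $x_i=\pm1$, multitask regression reduces to estimating a mean vector. The Gaussian rate for that problem was attained in [17], and in polynomial time in [14]; see also [11,12]. These algorithms are Euclidean: applied to vectorized matrices, they give errors of order $\sqrt{(d_1d_2+z)/n}$. The estimators for general norms in [18] are not known to be efficiently computable. Efficient operator norm estimators based on truncation [13,20] pay the product $d(z+\log d)$, and [8] gives evidence of a computational barrier for median-of-means covariance estimation. Sparse reduced-rank Huber regression is studied in [21]. We are not aware of an earlier polynomial-time multitask estimator with the Gaussian operator norm rate under a covariance bound on the noise.

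Our multitask estimator combines existing ideas. It is a spectral counterpart of multivariate least trimmed squares [1]. Its iteration follows the reweighted mean estimator of [10], the existence of good weights is proved by duality as in [11,12], and uniformity comes from the PAC-Bayesian method of [7]. The new ingredient is Proposition 3.5. It shows that controlling the $d_2\times d_2$ weighted noise covariance suffices to control the cross-product with the covariates, with no logarithmic loss.

In matrix sensing, additive dependence on $z$ goes back to [3] for the Lasso. It was obtained for trace regression with sub-Gaussian noise in [22], and our Proposition 3.2 adapts this idea to the present assumptions. Recent work treats heavy-tailed quadratic measurements [15] and minimax prediction rates under heavy-tailed noise [16]. For the operator norm, [24] requires i.i.d. sub-Gaussian entries and $n\gtrsim r^2d$, while the one-step correction in [25] uses a known, standard Gaussian design. Our sequential correction avoids knowing or estimating $\Sigma$. It draws on Blackwell approachability [4] and on matrix regularizers from online learning [2,9].

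Section 2 describes the estimators and their computation. Section 3 states the guarantees. The Appendix contains the proofs.

**Notation.** We write $\sigma_j(A)$ for the singular values of $A$ in decreasing order. The operator, Frobenius, nuclear and Schatten-$p$ norms are $\|A\|_2$, $\|A\|_{\mathrm F}$, $\|A\|_*$ and $\|A\|_{S_p}$. Throughout, $z\ge1$ and

$$m=\lceil z/d\rceil,\qquad \|A\|_{(m)}=\Big\{\sum_{j\le m}\sigma_j^2(A)\Big\}^{1/2}\ge\|A\|_2 .$$

The matrix $S(A,\lambda)$ is obtained by replacing each $\sigma_j(A)$ by $\max\{\sigma_j(A)-\lambda,0\}$. Let $\psi_\tau(u)=\operatorname{sign}(u)\min(|u|,\tau)$, and let $\ell_\tau(u)=\int_0^u\psi_\tau$ be the Huber loss. The constants $c,C,C_0$, and those hidden in $\lesssim$, depend only on the design parameters $\nu_0,c_l$ introduced in Section 3. Sample size conditions are understood with a sufficiently large constant. We do not assume $d_1\ge d_2$.

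## 2. Robust matrix recovery via spectral reweighting

### 2.1. Model and methods

In both models of (1.1), approximate low rank means that

$$\Theta^*\in\mathcal B_q(\rho)=\Big\{\Theta:\sum_j\sigma_j(\Theta)^q\le\rho\Big\}$$

for some $q\in[0,1]$ and $\rho>0$. For $q=0$ this says that the rank is at most $\rho$.

(i) *Matrix sensing.* Define $\Sigma A=\mathbb E\{\langle X_i,A\rangle X_i\}$. For fixed $\Theta$,

$$\|\Sigma(\Theta-\Theta^*)\|_2=\sup_{\|u\|_2=\|v\|_2=1}\mathbb E\{(y_i-\langle X_i,\Theta\rangle)\,u^{\mathrm T}X_iv\}$$

is the largest covariance between the residual and a rank-one feature. To make it small, we keep a running sum of clipped scores. Before each new observation, we shift a pilot estimator along the directions in which that sum is largest. The shifts keep the sum small in operator norm, and we report their average.

(ii) *Multitask regression.* Let $\mathbb X$, $\mathbb Y$ and $\mathcal E$ have rows $x_i^{\mathrm T}$, $y_i^{\mathrm T}$ and $\epsilon_i^{\mathrm T}$. Set $k=d_1+\lceil z\rceil$, and define

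$$\mathcal W_h=\Big\{w\in[0,1]^n:\sum_i(1-w_i)\le h\Big\},\qquad |||B|||=\big(\|B\|_2^2+\|B\|_{\mathrm F}^2/k\big)^{1/2}.$$

With $W=\operatorname{diag}(w)$, our criterion is

$$Q(w,\Theta)=|||W^{1/2}(\mathbb Y-\mathbb X\Theta)|||,\qquad w\in\mathcal W_{8k}.\tag{2.1}$$

The Huber loss judges each residual by its length alone. Criterion (2.1) also detects groups of moderate residuals that point in a common direction.

### 2.2. Algorithms

For $A\in\mathbb R^{d_1\times d_2}$, write $\mathcal H(A)=\begin{pmatrix}0&A\\A^{\mathrm T}&0\end{pmatrix}$.

**Algorithm 1** (sequentially corrected Huber regression). *Input:* $\tau,\lambda,\gamma$ and a lower bound $c_l$ on the eigenvalues of $\Sigma$. Split the sample into three parts of size $N=\lfloor n/3\rfloor$.

1. On the first part, compute a minimizer $\Theta_0$ of $N^{-1}\sum_i\ell_\tau(y_i-\langle X_i,\Theta\rangle)+\lambda\|\Theta\|_*$.
2. On the second part, compute $\widehat G=N^{-1}\sum_i\psi_\tau(y_i-\langle X_i,\Theta_0\rangle)X_i$ and $\delta=\|S(\widehat G,\gamma)\|_{\mathrm F}$.
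3. Index the third part by $t=1,\dots,N$ and set $M_0=0$. For each $t$:
   - Set $P_t=2\tau\{u_tI-\mathcal H(M_{t-1})\}^{-1}$, with $u_t>\|M_{t-1}\|_2$ chosen so that $\operatorname{tr}P_t=1$. Let $D_t$ be twice the upper right $d_1\times d_2$ block of $P_t$.
   - Set $\Theta_t=\Theta_0+\omega_tD_t$, where $\omega_t=\delta^2/\{c_l\max(\delta\|D_t\|_{\mathrm F},\gamma)\}$.
   - Set $\xi_t=\max\{1,\|P_t^{1/2}\mathcal H(X_t)P_t^{1/2}\|_{\mathrm F}\}$ and $G_t=\psi_{\tau/\xi_t}(y_t-\langle X_t,\Theta_t\rangle)X_t$.
   - Set $M_t=M_{t-1}+G_t$.

*Output:* $\widetilde\Theta=N^{-1}\sum_{t=1}^N\Theta_t$.

Step 1 is the convex program of [26]. Each round of Step 3 requires one $d\times d$ eigendecomposition and the root of a monotone scalar equation.

**Algorithm 2** (spectrally trimmed least squares). *Input:* $z$ and $\lambda$. Let $\Theta^{(0)}$ be the ordinary least squares estimator, and put $T=\lceil z+\log d_1\rceil+1$. For $t=1,\dots,T$:

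1. Find $w\in\mathcal W_{8k}$ with $Q(w,\Theta^{(t-1)})\le2\min_{w'\in\mathcal W_{8k}}Q(w',\Theta^{(t-1)})$.
2. Set $\Theta^{(t)}=(\mathbb X^{\mathrm T}W\mathbb X)^{-1}\mathbb X^{\mathrm T}W\mathbb Y$, using a pseudoinverse if necessary.

*Output:* $\overline\Theta=\Theta^{(T)}$ and $\widehat\Theta_\lambda=S(\overline\Theta,\lambda)$.

In terms of the residuals $r_i$, we have $Q^2=\lambda_{\max}(\sum_iw_ir_ir_i^{\mathrm T})+k^{-1}\sum_iw_i\|r_i\|_2^2$. Step 1 is therefore a semidefinite program, and it need only be solved within a constant factor. The estimator $\overline\Theta$ uses no tuning parameter other than $z$. Neither algorithm uses $q$ or $\rho$.

## 3. Theoretical guarantees

### 3.1. Matrix sensing

We work under the conditions of [26, Section 3.1].

- (A1) $\Theta^*\in\mathcal B_q(\rho)$.
- (A2) $\mathbb EX_i=0$. There are $\nu_0\ge1$ and $c_l>0$ such that $\mathbb E\langle A,X_i\rangle^2\ge c_l$ and $\mathbb P(|\langle A,X_i\rangle|\ge\nu_0u)\le2e^{-u}$ whenever $\|A\|_{\mathrm F}=1$ and $u\ge0$.
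- (A3) Almost surely, $\mathbb E(\epsilon_i|X_i)=0$ and $\mathbb E(\epsilon_i^2|X_i)\le\sigma_0^2$.

For a sufficiently large constant $C_0$, take

$$\tau=\sigma_0\sqrt{\frac N{d+z}},\qquad\gamma=C_0\sigma_0\sqrt{\frac{d+z}N},\qquad\lambda=3C_0\sigma_0\sqrt{\frac dN}.\tag{3.1}$$

A single deviation inequality serves all three steps of Algorithm 1.

**Proposition 3.1.** *Assume (A2) and (A3). Let $(X_t,\epsilon_t)$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, for a filtration $(\mathcal F_t)$. Let $A_t,\Delta_t$ be $\mathcal F_{t-1}$-measurable with $\|A_t\|_{\mathrm F}\le1$ and $\|\Delta_t\|_{\mathrm F}\le\sigma_0$. Let $\xi_t\ge1$ be determined by $\mathcal F_{t-1}$ and $X_t$, with $\mathbb E(\xi_t^4|\mathcal F_{t-1})\le49\nu_0^4$. Put $G_t=\psi_{\tau/\xi_t}(\epsilon_t-\langle X_t,\Delta_t\rangle)X_t$. Then each of the inequalities*

$$\frac1N\sum_{t=1}^N\langle A_t,G_t+\Sigma\Delta_t\rangle\le\gamma,\qquad\Big\|\frac1N\sum_{t=1}^N(G_t+\Sigma\Delta_t)\Big\|_{(m)}\le\gamma$$

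*holds with probability at least $1-e^{-z}$.*

The next two propositions concern the pilot and its correction.

**Proposition 3.2.** *Assume (A1)–(A3) and*

$$n\gtrsim\max\{(\rho/\sigma_0^q)^{2/(2-q)},1\}\,d+z.\tag{3.2}$$

*Put $\varepsilon=\sqrt\rho\,\lambda^{1-q/2}+\sigma_0\sqrt{z/N}$. With probability at least $1-2e^{-z}$, we have $\|\Theta_0-\Theta^*\|_{\mathrm F}\lesssim\varepsilon$ and $\|\Theta_0-\Theta^*\|_*\lesssim\varepsilon^2/\lambda$.*

**Proposition 3.3.** *Assume (A2) and (A3). Run Steps 2 and 3 of Algorithm 1 from any fixed $\Theta_0$ whose error $\Delta_0=\Theta_0-\Theta^*$ satisfies $\|\Delta_0\|_{\mathrm F}\le\sigma_0/(1+4\nu_0^2/c_l)$. With probability at least $1-4e^{-z}$,*

$$\|\Sigma(\widetilde\Theta-\Theta^*)\|_2\lesssim\gamma,\qquad\|\widetilde\Theta-\Theta_0\|_{\mathrm F}\lesssim\|\Delta_0\|_{\mathrm F},\qquad\|\widetilde\Theta-\Theta_0\|_*\lesssim\|\Delta_0\|_{\mathrm F}^2/\gamma.$$

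Together they yield our result for matrix sensing.

**Theorem 3.1.** *Assume (A1)–(A3) and (3.2). With probability at least $1-6e^{-z}$, the output of Algorithm 1 with tuning (3.1) satisfies*

$$\|\Sigma(\widetilde\Theta-\Theta^*)\|_2\lesssim\sigma_0\sqrt{\frac{d+z}n},\tag{3.3}$$

$$\|\widetilde\Theta-\Theta^*\|_{\mathrm F}\lesssim\sigma_0^{1-q/2}\sqrt\rho\Big(\frac dn\Big)^{1/2-q/4}+\sigma_0\sqrt{\frac zn},$$

$$\|\widetilde\Theta-\Theta^*\|_*\lesssim\sigma_0^{1-q}\rho\Big(\frac dn\Big)^{(1-q)/2}+\frac{\sigma_0z}{\sqrt{nd}}.$$

**Remark 1.** Proposition 3.3 accepts any sufficiently accurate pilot. Suppose Step 1 instead uses the tuning and sample size of Theorem 3.3 in [26]. That theorem gives $\|\Delta_0\|_{\mathrm F}^2\lesssim\rho\gamma^{2-q}$ and $\|\Delta_0\|_*\lesssim\rho\gamma^{1-q}$. Then $\widetilde\Theta$ keeps both of these bounds and gains (3.3). For very large $z$, this choice gives the better nuclear norm bound.

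**Remark 2.** If $\|A\|_2\le\kappa\|\Sigma A\|_2$ for all $A$, then (3.3) gives $\|\widetilde\Theta-\Theta^*\|_2\lesssim\kappa\sigma_0\sqrt{(d+z)/n}$. One may take $\kappa=1/c_l$ when $\Sigma A=\Sigma_1A\Sigma_2$ with positive definite factors. This covers isotropic designs, matrix normal designs, and rank-one designs $ab^{\mathrm T}$ with independent sub-Gaussian factors. We make no unweighted claim for general $\Sigma$. In sparse regression, an unknown covariance is known to carry a cost for coordinatewise inference [5].

### 3.2. Multitask regression

The conditions are those of [26, Section 3.3].

- (C1) $\Theta^*\in\mathcal B_q(\rho)$.
- (C2) There are $\nu_0\ge1$ and $c_l>0$ such that $\mathbb Ex_ix_i^{\mathrm T}\succeq c_lI$ and $\mathbb Ee^{u^{\mathrm T}x_i}\le e^{\nu_0^2\|u\|_2^2/2}$ for all $u$.
- (C3) Almost surely, $\mathbb E(\epsilon_i|x_i)=0$ and $\mathbb E(\epsilon_i\epsilon_i^{\mathrm T}|x_i)\preceq\sigma_0^2I$.

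Let $d_*\le d_2$ be any number with $\mathbb E(\|\epsilon_i\|_2^2|x_i)\le\sigma_0^2d_*$ almost surely. The choice $d_*=d_2$ is always valid. Write $s=\sigma_0\sqrt{k+d_*}$.

One refinement, Theorem 3.3, uses a further condition.

- (C4) $\epsilon_i=\eta_i\phi_i$, where the vector $\phi_i$ is independent of $x_i$ with $\mathbb E\phi_i\phi_i^{\mathrm T}\preceq\sigma_0^2I$, and the scalar $\eta_i$ satisfies $\mathbb E(\eta_i^2|x_i,\phi_i)\le1$.

This covers noise independent of $x_i$, as well as scalar heteroscedasticity.

We first show that some weights make the criterion small at $\Theta^*$. We then show that all such weights, however they depend on the data, have a small score and preserve the curvature of the design.

**Proposition 3.4.** *Assume (C3). With probability at least $1-e^{-z}$, some $w_*\in\mathcal W_{7k}$ satisfies $|||W_*^{1/2}\mathcal E|||^2\le7ns^2/k$.*

**Proposition 3.5.** *Assume (C2) and (C3). With probability at least $1-2e^{-z}$,*

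$$\|\mathbb X^{\mathrm T}W\mathcal E\|_2\lesssim s\sqrt n+\sqrt k\,|||W^{1/2}\mathcal E|||\qquad\text{for all }w\in\mathcal W_{9k}.$$

*If (C4) also holds, the same statement is true with $\|\cdot\|_{(m)}$ on the left.*

**Proposition 3.6.** *Assume (C2) and $n\gtrsim k$. With probability at least $1-2e^{-z}$, we have $\|\mathbb X\|_2^2\le2\nu_0^2n$ and $\mathbb X^{\mathrm T}W\mathbb X\succeq(c_ln/2)I$ for all $w\in\mathcal W_{8k}$.*

These facts make Algorithm 2 contract towards $\Theta^*$.

**Theorem 3.2.** *Assume (C2), (C3) and $n\gtrsim d_1+z$. For any $\Theta^*$, with probability at least $1-6e^{-z}$,*

$$\|\overline\Theta-\Theta^*\|_2\le C\sigma_0\sqrt{\frac{d_1+d_*+z}n}.\tag{3.4}$$

*Suppose also that (C1) holds and that $\lambda$ is at least twice the right side of (3.4). On the same event,*

$$\|\widehat\Theta_\lambda-\Theta^*\|_{S_p}\le9\rho^{1/p}\lambda^{1-q/p}\qquad\text{for all }p\in[1,\infty].$$

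*In particular, a suitable $\lambda\asymp\sigma_0\sqrt{(d+z)/n}$ gives*

$$\|\widehat\Theta_\lambda-\Theta^*\|_{\mathrm F}\lesssim\sigma_0^{1-q/2}\sqrt\rho\Big(\frac{d+z}n\Big)^{\frac12-\frac q4},\qquad\|\widehat\Theta_\lambda-\Theta^*\|_*\lesssim\sigma_0^{1-q}\rho\Big(\frac{d+z}n\Big)^{\frac{1-q}2}.$$

**Theorem 3.3.** *Assume (C1)–(C4) and $n\gtrsim d_1+z$. Let $\lambda$ be a sufficiently large constant multiple of $\sigma_0\sqrt{d/n}$. With probability at least $1-6e^{-z}$,*

$$\|\widehat\Theta_\lambda-\Theta^*\|_{\mathrm F}\lesssim\sigma_0^{1-q/2}\sqrt\rho\Big(\frac dn\Big)^{1/2-q/4}+\sigma_0\sqrt{\frac zn}.$$

A sharper analysis of the multitask estimator in [26] could not give these rates. That estimator is

$$\widehat\Theta^{\mathrm H}\in\operatorname*{argmin}_\Theta\Big\{\frac1n\sum_{i=1}^n\ell_\tau(\|y_i-\Theta^{\mathrm T}x_i\|_2)+\lambda\|\Theta\|_*\Big\},$$

and Proposition 3.6 of [26] requires $\tau\ge4\sigma_0\sqrt{d_2}$.

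**Proposition 3.7.** *Let $n\ge3$, $d_1=d_2$ and $C\log^2n\le d_2\le n$. For any deterministic $\tau\ge\sigma_0\sqrt{d_2}$ and $\lambda\ge0$, there is a rank-one model satisfying (C2)–(C4) with $\nu_0=c_l=1$ in which*

$$\mathbb P\Big(\|\widehat\Theta^{\mathrm H}-\Theta^*\|_{\mathrm F}\ge c\,\frac{d_2^{1/4}}{\sqrt{\log n}}\cdot\sigma_0\sqrt{\frac{d_2}n}\Big)\ge\frac12e^{-d_2}.$$

At this confidence level and for $n\gtrsim d_2$, Theorem 3.2 gives Frobenius error $O(\sigma_0\sqrt{d_2/n})$.

**Remark 3 (Optimality).** Take a standard Gaussian design and isotropic Gaussian noise in either model. The Kullback–Leibler divergence between two parameters is then $n\|\Theta-\Theta'\|_{\mathrm F}^2/(2\sigma_0^2)$. Apply Fano's inequality to matrices supported on $r\le\min(d_1,d_2)$ rows or columns, and the two-point bound to rank-one matrices at distance $\sigma_0\sqrt{z/n}$. For $z\ge3$, these standard arguments show that every estimator has Frobenius error at least $c\sigma_0\sqrt{(rd+z)/n}$, with probability at least $e^{-z}$, at some matrix of rank at most $r$; compare [6]. With $r=1$, the same constructions give the lower bound $c\sigma_0\sqrt{(d+z)/n}$ in operator norm.

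Hence (3.3), and (3.4) with $d_*=d_2$, are minimax optimal. So are the Frobenius bounds of Theorems 3.1 and 3.3 for $q=0$. Without (C4), our multitask Frobenius bound is optimal for $z\lesssim d$. We do not know whether a polynomial-time estimator attains $\sigma_0\sqrt{(rd+z)/n}$ for larger $z$ under (C1)–(C3) alone.

**Remark 4 (Corrupted responses).** The authors of [26] note that their estimators give up robustness to adversarial contamination. Algorithm 2 tolerates contaminated responses. Suppose that $o$ responses are replaced arbitrarily, with $o\log(en/o)\le k$. Under (C2), (C3) and $n\gtrsim k$, with probability at least $1-6e^{-z}$, the iterates from any starting point satisfy

$$\|\Theta^{(t)}-\Theta^*\|_2\le Cs/\sqrt n+2^{-t}\|\Theta^{(0)}-\Theta^*\|_2.$$

The proof is in Appendix C.

## Appendix A: Three standard tools

**(T1) Nets.** There is a set $\mathcal N$ of at most $5^{md}$ matrices, each of Frobenius norm at most one, such that $\|G\|_{(m)}\le4\max_{A\in\mathcal N}\langle A,G\rangle$ for all $G$.

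Indeed, $\|G\|_{(m)}$ is the supremum of $\langle UV^{\mathrm T},G\rangle$ over $U\in\mathbb R^{d_1\times m}$ with $\|U\|_2\le1$ and $V\in\mathbb R^{d_2\times m}$ with $\|V\|_{\mathrm F}\le1$. Replacing each ball by a $1/2$-net in its own norm loses a factor of two. Note that $md\le d+z$.

**(T2) Splitting.** If $\|G\|_{(m)}\le K\sqrt{d+z}$, then $G=G'+G''$ with $\|G'\|_2\le K\sqrt{2d}$ and $\|G''\|_{\mathrm F}\le K\sqrt{2z}$.

For $z\le d$, take $G''=0$. Otherwise, let $G''$ be the best rank-$m$ approximation of $G$ and use $\sigma_{m+1}(G)\le\|G\|_{(m)}/\sqrt m$.

**(T3) PAC-Bayesian inequality** (see [7]). Let $Z_i$ be i.i.d., let $\pi$ be a fixed probability measure, and let $\Lambda(\vartheta)\ge\log\mathbb Ee^{f(\vartheta,Z_1)}$. With probability at least $1-e^{-z}$, simultaneously for all probability measures $\mu$,

$$\int\sum_{i=1}^nf(\vartheta,Z_i)\,d\mu\le n\int\Lambda\,d\mu+\mathrm{KL}(\mu\|\pi)+z.$$

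This follows from Markov's inequality for $\int e^{\sum_if-n\Lambda}d\pi$ and the Donsker–Varadhan formula.

## Appendix B: Proofs for matrix sensing

Condition (A2) gives $\mathbb E|\langle A,X_i\rangle|^j\le2\,j!\,\nu_0^j\|A\|_{\mathrm F}^j$. In particular, $\|\Sigma A\|_{\mathrm F}\le4\nu_0^2\|A\|_{\mathrm F}$.

### B.1. Proof of Proposition 3.1

Condition on $\mathcal F_{t-1}$. Write $a=\langle A_t,X_t\rangle$, $e=\epsilon_t-\langle X_t,\Delta_t\rangle$ and $Y=\langle A_t,G_t\rangle$. Put $v=\sigma_0^2+\langle X_t,\Delta_t\rangle^2$, so that $\mathbb E(e^2|X_t)\le v$ and $\mathbb Ev^2\le C\sigma_0^4$.

We have $\mathbb E(ae)=-\langle A_t,\Sigma\Delta_t\rangle$, and $|\psi_b(e)-e|\le e^2/b$ for every $b>0$. Hölder's inequality therefore gives

$$|\mathbb EY+\langle A_t,\Sigma\Delta_t\rangle|\le\mathbb E(|a|\xi_tv)/\tau\le C\sigma_0^2/\tau.$$

Let $\theta=1/(8\nu_0\tau)$. Then $\theta|Y|\le|a|/(8\nu_0)$, and so

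$$\mathbb E\{Y^2\exp(\theta|Y|)\}\le\mathbb E\{va^2\exp(|a|/(8\nu_0))\}\le C\sigma_0^2.$$

A second-order expansion of the exponential yields

$$\mathbb E\exp\{\theta(Y+\langle A_t,\Sigma\Delta_t\rangle)\}\le\exp(C\sigma_0^2/\tau^2).$$

Iterate over $t$ and apply Markov's inequality. For every $x>0$, with probability at least $1-e^{-x}$,

$$\frac1N\sum_t\langle A_t,G_t+\Sigma\Delta_t\rangle\le C\Big(\frac{\sigma_0^2}\tau+\frac{\tau x}N\Big).$$

Taking $x=z$ proves the first claim. For the second, take $A_t\equiv A\in\mathcal N$ and $x=z+md\log5$, and use (T1) with a union bound. ∎

### B.2. Proof of Proposition 3.2

By (3.2), we may assume that $\tau\ge3\sigma_0$ and that $\varepsilon/\sigma_0$ is below any prescribed constant. Let $\widehat L$ be the empirical Huber loss on the first part of the sample. Define

$$G=\frac1N\sum_i\psi_\tau(\epsilon_i)X_i,\qquad B(D)=\widehat L(\Theta^*+D)-\widehat L(\Theta^*)+\langle G,D\rangle\ge0.$$

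*Curvature.* We use the small-ball method [19]. Let $\chi_i=1\{|\epsilon_i|\le\tau/2\}$. Since $\ell_\tau''=1$ on $(-\tau,\tau)$, the $i$th summand of $B(D)$ is at least $\ell_{\tau/2}(\chi_i|\langle X_i,D\rangle|)$. By Jensen's inequality,

$$B(D)\ge\ell_{\tau/2}\Big(\frac1N\sum_i\chi_i|\langle X_i,D\rangle|\Big).$$

Chebyshev's inequality gives $\mathbb E(\chi_i|X_i)\ge1/2$. With the Paley–Zygmund inequality, this shows that $\mathbb E\min(|\langle\chi_iX_i,D\rangle|,1)\ge c_0>0$ whenever $\|D\|_{\mathrm F}=1$. For independent random signs $\varsigma_i$, Bernstein's inequality and a net give

$$\mathbb E\Big\|\frac1N\sum_i\varsigma_i\chi_iX_i\Big\|_2\le C\sqrt{d/N}.$$

Now apply symmetrization, contraction and the bounded differences inequality. With probability at least $1-e^{-z}$, uniformly over $\|D\|_{\mathrm F}=1$ and $\|D\|_*\le c_1\sqrt{N/d}$,

$$\frac1N\sum_i\min(|\langle\chi_iX_i,D\rangle|,1)\ge c_0-Cc_1-\sqrt{z/(2N)}\ge c_0/2,$$

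provided $c_1$ is small. By homogeneity,

$$B(D)\ge\ell_{\tau/2}(c_0\|D\|_{\mathrm F}/2)\quad\text{whenever }\|D\|_*\le c_1\sqrt{N/d}\,\|D\|_{\mathrm F}.\tag{B.1}$$

*Basic inequality.* Apply Proposition 3.1 with $\Delta_t=0$ and $\xi_t=1$, followed by (T2). With probability at least $1-e^{-z}$, for all $D$,

$$\langle G,D\rangle\le\tfrac\lambda2\|D\|_*+C\sigma_0\sqrt{z/N}\,\|D\|_{\mathrm F}.$$

At most $\rho\lambda^{-q}$ singular values of $\Theta^*$ exceed $\lambda$, and the others sum to at most $\rho\lambda^{1-q}$. Mirsky's inequality gives

$$\|\Theta^*+D\|_*\ge\sum_j|\sigma_j(\Theta^*)-\sigma_j(D)|\ge\|\Theta^*\|_*+\|D\|_*-2\sqrt{\rho\lambda^{-q}}\|D\|_{\mathrm F}-2\rho\lambda^{1-q}.$$

For $D=\Theta_0-\Theta^*$, the optimality of $\Theta_0$ therefore implies

$$B(D)+\tfrac\lambda2\|D\|_*\le C\varepsilon\|D\|_{\mathrm F}+2\varepsilon^2.\tag{B.2}$$

Suppose $\|D\|_{\mathrm F}\ge\varepsilon$. Then (B.2) gives $\|D\|_*\le C(\varepsilon/\sigma_0)\sqrt{N/d}\,\|D\|_{\mathrm F}$, so (B.1) applies. Since $\ell_b(u)\ge|u|\min(|u|,b)/2$, we obtain $\min(c_0\|D\|_{\mathrm F},\tau)\le C\varepsilon$. As $\tau>C\varepsilon$, it follows that $\|D\|_{\mathrm F}\lesssim\varepsilon$. The nuclear norm bound now follows from (B.2). ∎

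### B.3. Proof of Proposition 3.3

*Step 1: size of the shifts.* By Proposition 3.1, $\|\widehat G+\Sigma\Delta_0\|_2\le\gamma$ with probability at least $1-e^{-z}$. Condition on the second part of the sample, and assume that this event holds.

The number $\delta$ is the Frobenius distance from $\widehat G$ to the operator norm ball of radius $\gamma$. Hence

$$\delta\le\|\Sigma\Delta_0\|_{\mathrm F}\le4\nu_0^2\|\Delta_0\|_{\mathrm F},\qquad\|S(\widehat G,\gamma)+\Sigma\Delta_0\|_2\le2\gamma.\tag{B.3}$$

For every $A$, we have $\langle D_t,A\rangle=\langle P_t,\mathcal H(A)\rangle\le\|A\|_2$. Thus $\|D_t\|_{\mathrm F}\le\|D_t\|_*\le1$, and

$$\|\Theta_t-\Theta_0\|_{\mathrm F}\le\delta/c_l,\qquad\|\Theta_t-\Theta_0\|_*\le\delta^2/(c_l\gamma).$$

Averaging over $t$ proves the last two claims of the proposition. Also, $\Delta_t=\Theta_t-\Theta^*$ satisfies $\|\Delta_t\|_{\mathrm F}\le\sigma_0$.

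*Step 2: drift.* By (B.3),

$$-\langle D_t,\Sigma\Delta_t\rangle\le2\gamma+\delta\|D_t\|_{\mathrm F}-c_l\omega_t\|D_t\|_{\mathrm F}^2\le3\gamma.\tag{B.4}$$

For the last inequality, note that the final two terms cancel if $\delta\|D_t\|_{\mathrm F}\ge\gamma$. Otherwise their sum is at most $\gamma$.

*Step 3: moments of $\xi_t$.* Write $P_t=\sum_jp_jf_jf_j^{\mathrm T}$, with orthonormal vectors $f_j=(a_j,b_j)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Then

$$\|P_t^{1/2}\mathcal H(X_t)P_t^{1/2}\|_{\mathrm F}^2=\sum_{j,l}p_jp_l\langle X_t,a_jb_l^{\mathrm T}+a_lb_j^{\mathrm T}\rangle^2.$$

The weights $p_jp_l$ sum to one, and $\|a_jb_l^{\mathrm T}+a_lb_j^{\mathrm T}\|_{\mathrm F}\le1$ by the Cauchy–Schwarz inequality. Jensen's inequality gives $\mathbb E(\xi_t^4|\mathcal F_{t-1})\le1+48\nu_0^4$.

Proposition 3.1 thus applies with $A_t=D_t$. Together with (B.4), it shows that, with probability at least $1-2e^{-z}$,

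$$\sum_t\langle D_t,G_t\rangle\le4N\gamma,\qquad\|M_N/N+\Sigma(\widetilde\Theta-\Theta^*)\|_2\le\gamma.\tag{B.5}$$

Let $h_t=\|P_t^{1/2}\mathcal H(G_t)P_t^{1/2}\|_{\mathrm F}$. The clipping ensures $h_t\le\tau$. With $v$ as in Section B.1, we also have $\mathbb E(h_t^2|\mathcal F_{t-1})\le\mathbb E(\xi_t^2v|\mathcal F_{t-1})\le C\sigma_0^2$. Using $e^x\le1+2x$ on $[0,1]$ and Markov's inequality, we obtain with probability at least $1-e^{-z}$ that

$$\sum_th_t^2/\tau^2\le CN\sigma_0^2/\tau^2+z\le C(d+z).\tag{B.6}$$

*Step 4: a potential for $M_t$.* Let $\beta=2\tau$, and define

$$\Phi(M)=\min_{u>\|M\|_2}\big[u-\beta\log\det\{uI-\mathcal H(M)\}\big].$$

For $M=M_{t-1}$, the minimizer is $u_t$. Also, $\Phi(0)=\beta d-\beta d\log(\beta d)$.

Since $\operatorname{tr}\mathcal H(M)=0$, the determinant is at most $u^d$. Combining this with $\beta d\log u\le\beta d\log(2\beta d)+u/2-\beta d$ gives

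$$\Phi(M)-\Phi(0)\ge\|M\|_2/2-\beta d\log2.$$

Put $K_t=P_t^{1/2}\mathcal H(G_t)P_t^{1/2}/\beta$, so that $\|K_t\|_{\mathrm F}\le1/2$. Then

$$u_tI-\mathcal H(M_t)=\beta P_t^{-1/2}(I-K_t)P_t^{-1/2}\succ0,$$

so $u_t$ is feasible in the definition of $\Phi(M_t)$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\Phi(M_t)-\Phi(M_{t-1})\le-\beta\log\det(I-K_t)\le\langle D_t,G_t\rangle+h_t^2/\beta.$$

Summing over $t$ and using (B.5) and (B.6), we find

$$\|M_N\|_2\le3\tau d+2\sum_t\langle D_t,G_t\rangle+\sum_th_t^2/\tau\lesssim N\gamma.$$

The second inequality in (B.5) completes the proof. ∎

### B.4. Proof of Theorem 3.1

Under (3.2), the Frobenius bound in Proposition 3.2 is at most $\sigma_0/(1+4\nu_0^2/c_l)$. Apply Proposition 3.3 conditionally on the first part of the sample. The three bounds follow from the triangle inequality and $\gamma\ge\lambda/3$. ∎

## Appendix C: Proofs for multitask regression

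In Sections C.1 and C.2, put $\tau=s\sqrt n/k$. This level is used only in the analysis. It satisfies

$$\tau k=s\sqrt n,\qquad n(s^2/k)/\tau^2=k.$$

We also use a standard consequence of (C2): for every unit vector $u$,

$$\mathbb E\exp\{(u^{\mathrm T}x_i)^2/(4\nu_0^2)\}\le\sqrt2.\tag{C.1}$$

### C.1. Proof of Proposition 3.4

For a $d_2\times d_2$ matrix $P\succeq0$ with trace one, let $q_i(P)=\epsilon_i^{\mathrm T}(P+I/k)\epsilon_i$. Then $\mathbb Eq_i(P)\le s^2/k$, and

$$|||W^{1/2}\mathcal E|||^2=\max_P\sum_iw_iq_i(P).$$

Apply (T3) with

$$f(\theta,\epsilon)=\min\{(\theta^{\mathrm T}\epsilon)^2/\tau^2,1\},\qquad\Lambda(\theta)=2\,\mathbb E(\theta^{\mathrm T}\epsilon_1)^2/\tau^2,\qquad\pi=N(0,I/k).$$

For $\mu=N(0,P+I/k)$, we have $n\int\Lambda\,d\mu\le2k$ and

$$\mathrm{KL}(\mu\|\pi)=\{k-\log\det(I+kP)\}/2\le k/2.$$

A standard normal variable $g$ satisfies $\mathbb E\min(g^2,1)>1/2$. Therefore $\int f(\theta,\epsilon_i)\,d\mu\ge\frac12\min\{q_i(P)/\tau^2,1\}$. It follows that, with probability at least $1-e^{-z}$,

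$$\sum_i\min\{q_i(P),\tau^2\}\le2(2k+k/2+z)\tau^2\le7k\tau^2\qquad\text{for all }P.$$

For each $P$, the weights $w_i=1\{q_i(P)\le\tau^2\}$ thus lie in $\mathcal W_{7k}$ and satisfy $\sum_iw_iq_i(P)\le7k\tau^2=7ns^2/k$. The function $\sum_iw_iq_i(P)$ is affine in each of $w$ and $P$, and both range over compact convex sets. The minimax theorem provides one $w_*$ that works for all $P$. ∎

### C.2. Proof of Proposition 3.5

For a matrix $A\in\mathbb R^{d_1\times d_2}$, define

$$\zeta_i=x_i^{\mathrm T}A\epsilon_i,\qquad b_i=\|A\epsilon_i\|_2,\qquad a_i=\zeta_i/b_i,\qquad V(A)=\mathbb E\big\{b_1^2e^{a_1^2/(4\nu_0^2)}\big\},$$

with $a_i=0$ when $b_i=0$. For $w\in\mathcal W_{9k}$,

$$\langle A,\mathbb X^{\mathrm T}W\mathcal E\rangle=\sum_iw_i\zeta_i\le\sum_i\psi_\tau(\zeta_i)+9k\tau+\sum_iw_ib_i|a_i|1\{|\zeta_i|>\tau\}.\tag{C.2}$$

The point of this decomposition is that the indices with $|\zeta_i|>\tau$ do not depend on $w$. We can therefore bound the sum of $a_i^2$ over them without a union bound over subsets.

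Since $x\le e^x$, we have $\mathbb E\{\zeta_1^2e^{a_1^2/(8\nu_0^2)}\}\le8\nu_0^2V(A)$. Since $\mathbb E\zeta_1=0$, we have $|\mathbb E\psi_\tau(\zeta_1)|\le\mathbb E\zeta_1^2/\tau$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we get

$$\log\mathbb Ee^{\psi_\tau(\zeta_1)/\tau}\le2\,\mathbb E\zeta_1^2/\tau^2\le16\nu_0^2V(A)/\tau^2.$$

Similarly,

$$\log\mathbb E\exp\Big\{\frac{a_1^21\{|\zeta_1|>\tau\}}{8\nu_0^2}\Big\}\le\mathbb E\big[e^{a_1^2/(8\nu_0^2)}1\{|\zeta_1|>\tau\}\big]\le8\nu_0^2V(A)/\tau^2.$$

Fix a prior $\pi$ on matrices. Call $\mu$ *admissible* if $\mathrm{KL}(\mu\|\pi)\le4k$ and $\int V\,d\mu\le\sqrt2\,s^2/k$. By two applications of (T3), with probability at least $1-2e^{-z}$, every admissible $\mu$ satisfies

$$\int\sum_i\psi_\tau(\zeta_i)\,d\mu\le Ck\tau,\qquad\int\sum_ia_i^21\{|\zeta_i|>\tau\}\,d\mu\le Ck.$$

Integrate (C.2) and apply the Cauchy–Schwarz inequality. For all admissible $\mu$ and all $w\in\mathcal W_{9k}$,

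$$\Big\langle\int A\,d\mu,\ \mathbb X^{\mathrm T}W\mathcal E\Big\rangle\le Cs\sqrt n+C\sqrt k\Big(\int\|W^{1/2}\mathcal EA^{\mathrm T}\|_{\mathrm F}^2\,d\mu\Big)^{1/2}.\tag{C.3}$$

*The operator norm.* Let $\pi$ be the law of $u\theta^{\mathrm T}$, where $u$ is uniform on a $1/2$-net of the unit sphere of $\mathbb R^{d_1}$ with at most $5^{d_1}$ points, and $\theta\sim N(0,I/k)$ is independent of $u$. For a net point $u$ and a unit vector $v\in\mathbb R^{d_2}$, let $\mu$ be the law of $u\theta^{\mathrm T}$ with $\theta\sim N(v,I/k)$. Then

$$\mathrm{KL}(\mu\|\pi)\le d_1\log5+k/2\le4k.$$

Here $b_i=|\theta^{\mathrm T}\epsilon_i|$ and $|a_i|\le|u^{\mathrm T}x_i|$. Conditioning on $x_1$ and using (C3) and (C.1), we obtain

$$\int V\,d\mu\le\mathbb E\Big[\{(v^{\mathrm T}\epsilon_1)^2+\|\epsilon_1\|_2^2/k\}\,e^{(u^{\mathrm T}x_1)^2/(4\nu_0^2)}\Big]\le\sqrt2\,s^2/k.$$

So $\mu$ is admissible. Its mean is $uv^{\mathrm T}$, and the integral on the right of (C.3) equals

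$$\|W^{1/2}\mathcal Ev\|_2^2+\|W^{1/2}\mathcal E\|_{\mathrm F}^2/k\le|||W^{1/2}\mathcal E|||^2.$$

Maximizing over $u$ and $v$ proves the first claim.

*The norm $\|\cdot\|_{(m)}$.* If $z\le d$, then $m=1$ and there is nothing more to prove. Otherwise, let $\pi$ be uniform on the set $\mathcal N$ of (T1), and let $\mu$ be the point mass at some $A\in\mathcal N$. Then $\mathrm{KL}(\mu\|\pi)\le2z\log5\le4k$.

Under (C4), $|a_1|\le|x_1^{\mathrm T}A\phi_1|/\|A\phi_1\|_2$. Integrate first over $\eta_1$, and then over $x_1$ using (C.1). This gives

$$V(A)\le\sqrt2\,\mathbb E\|A\phi_1\|_2^2\le\sqrt2\,\sigma_0^2,$$

so $\mu$ is admissible. Finally, $\|W^{1/2}\mathcal EA^{\mathrm T}\|_{\mathrm F}\le\|W^{1/2}\mathcal E\|_2$. The claim follows from (C.3) and (T1). ∎

### C.3. Proof of Proposition 3.6

By [23, Theorem 6.5], with probability at least $1-e^{-z}$,

$$\|\mathbb X^{\mathrm T}\mathbb X/n-\mathbb Ex_1x_1^{\mathrm T}\|_2\le C\nu_0^2(\sqrt{k/n}+k/n)\le c_l/4.$$

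Since $c_lI\preceq\mathbb Ex_1x_1^{\mathrm T}\preceq\nu_0^2I$, this gives the bound on $\|\mathbb X\|_2$.

Let $\mathbb X_J$ consist of the rows indexed by $J$, and fix an integer $1\le h\le n$. Combine (C.1) and Markov's inequality with a union bound over a $1/2$-net and the $\binom nh$ subsets of size $h$. With probability at least $1-e^{-z}$,

$$\max_{|J|\le h}\|\mathbb X_J\|_2^2\le C\nu_0^2\{k+h\log(en/h)\}.\tag{C.4}$$

For $h=8k$ and $n\gtrsim k$, the right side is at most $c_ln/4$. If $w\in\mathcal W_{8k}$, then $(1-w_i)_i$ is a convex combination of indicators of sets of size at most $8k$. Hence $\mathbb X^{\mathrm T}(I-W)\mathbb X\preceq(c_ln/4)I$, which proves the lower bound. ∎

### C.4. Proofs of Theorems 3.2 and 3.3

Work on the events of Propositions 3.4–3.6. Write $\Delta_t=\Theta^{(t)}-\Theta^*$, and let $w$ be the weights chosen in round $t$.

For any weights, the matrix $W^{1/2}\mathbb X\Delta_{t-1}$ has rank at most $d_1\le k$. Its $|||\cdot|||$ norm is therefore at most $2\nu_0\sqrt n\|\Delta_{t-1}\|_2$. Comparing $w$ with $w_*$ and using the triangle inequality twice, we get

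$$|||W^{1/2}\mathcal E|||\le2|||W_*^{1/2}\mathcal E|||+6\nu_0\sqrt n\|\Delta_{t-1}\|_2\lesssim s\sqrt{n/k}+\sqrt n\|\Delta_{t-1}\|_2.$$

Since $\Delta_t=(\mathbb X^{\mathrm T}W\mathbb X)^{-1}\mathbb X^{\mathrm T}W\mathcal E$, Propositions 3.5 and 3.6 yield

$$\|\Delta_t\|_2\le C\frac s{\sqrt n}+C\sqrt{\frac kn}\,\|\Delta_{t-1}\|_2\le C\frac s{\sqrt n}+\frac12\|\Delta_{t-1}\|_2.\tag{C.5}$$

On the event of Proposition 3.6, which depends only on $\mathbb X$, the least squares start satisfies

$$\mathbb E(\|\Delta_0\|_{\mathrm F}^2\,|\,\mathbb X)\le\sigma_0^2d_*\operatorname{tr}\{(\mathbb X^{\mathrm T}\mathbb X)^{-1}\}\le2d_1s^2/(c_ln).$$

Outside a further event of probability at most $e^{-z}$, Markov's inequality gives $\|\Delta_0\|_2\lesssim\sqrt{d_1e^z}\,s/\sqrt n$. Since $2^{T-1}\ge\sqrt{d_1e^z}$, iterating (C.5) shows that both $\|\Delta_{T-1}\|_2$ and $\|\Delta_T\|_2$ are $O(s/\sqrt n)$. This proves (3.4).

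*Thresholding.* Let $\Theta$ be any matrix with $\|\Theta-\Theta^*\|_2\le\lambda/2$. Let $r\le2\rho\lambda^{-q}$ count the singular values of $\Theta^*$ above $\lambda/2$, and let $\Theta^*_r$ be the best rank-$r$ approximation of $\Theta^*$.

By Weyl's inequality, $S(\Theta,\lambda)$ has rank at most $r$. Thus $S(\Theta,\lambda)-\Theta_r^*$ has rank at most $2r$ and operator norm at most $2\lambda$. Also, $\|\Theta^*-\Theta^*_r\|_{S_p}\le\rho^{1/p}\lambda^{1-q/p}$. Therefore

$$\|S(\Theta,\lambda)-\Theta^*\|_{S_p}\le2\lambda(2r)^{1/p}+\rho^{1/p}\lambda^{1-q/p}\le9\rho^{1/p}\lambda^{1-q/p}.\tag{C.6}$$

Taking $\Theta=\overline\Theta$ completes the proof of Theorem 3.2.

*Theorem 3.3.* Under (C4), use the second version of Proposition 3.5, which implies the first. Then (C.5) holds with $\|\Delta_t\|_{(m)}$ on its left side, and so $\|\Delta_T\|_{(m)}\lesssim\sigma_0\sqrt{(d+z)/n}$. By (T2),

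$$\Delta_T=G'+G'',\qquad\|G'\|_2\le\lambda/2,\qquad\|G''\|_{\mathrm F}\lesssim\sigma_0\sqrt{z/n}.$$

The map $S(\cdot,\lambda)$ is a proximal operator, so it is $1$-Lipschitz in Frobenius norm. Applying (C.6) to $\Theta^*+G'$ gives

$$\|\widehat\Theta_\lambda-\Theta^*\|_{\mathrm F}\le9\sqrt\rho\,\lambda^{1-q/2}+\|G''\|_{\mathrm F}.\qquad∎$$

### C.5. Proof of Remark 4

Let $J$ be the corrupted set and $\mathcal E'$ the corrupted noise matrix. Note that $|J|\le k$. By (C.4) with $h=o$, we have $\|\mathbb X_J\|_2\lesssim\sqrt k$ with probability at least $1-e^{-z}$.

Setting $w_*$ to zero on $J$ gives a competitor in $\mathcal W_{8k}$ that satisfies the bound of Proposition 3.4 for $\mathcal E'$. Setting any $w\in\mathcal W_{8k}$ to zero on $J$ gives $w^\circ\in\mathcal W_{9k}$, and

$$\|\mathbb X^{\mathrm T}W\mathcal E'\|_2\le\|\mathbb X^{\mathrm T}W^\circ\mathcal E\|_2+\|\mathbb X_J\|_2\|W^{1/2}\mathcal E'\|_2\lesssim s\sqrt n+\sqrt k\,|||W^{1/2}\mathcal E'|||.$$

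The derivation of (C.5) now applies with $\mathcal E'$ in place of $\mathcal E$. ∎

### C.6. Proof of Proposition 3.7

By scaling, take $\sigma_0=1$. Let $x_i$ have i.i.d. random sign entries, and let $\epsilon_i=x_{i1}\phi_i$ with $\phi_i$ independent of $x_i$. Let $\Psi$ be the Euclidean projection onto the ball of radius $\tau$, and let $\Psi_1$ be its first coordinate. Put

$$Z=\frac1n\sum_i\Psi_1(\phi_i),\qquad b^2=\frac{n\log n}{\sqrt{d_2}}\in[2,n],\qquad\varrho=\frac{\sqrt{d_2}}b=\frac{d_2^{3/4}}{\sqrt{n\log n}}.$$

We first choose a centered $\phi_i$, with covariance at most $I$, such that $\mathbb P(|Z|\ge c\varrho)\ge e^{-d_2}$.

*Case $\tau\le b$.* Let $\alpha=d_2/(8\tau^2)\le1/8$. With probability $\alpha$, let $\phi_i=\alpha^{-1/2}(\sqrt{1-\alpha},\pm1,\dots,\pm1)$, with independent signs. Otherwise, let $\phi_i=-\sqrt{\alpha/(1-\alpha)}\,e_1$. This vector is centered and has identity covariance.

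The first type of value has length at least $2\tau$, while the second is unchanged by $\Psi$. Hence $\mathbb EZ\le-\frac12\sqrt{\alpha(1-\alpha)}\le-\varrho/7$. Since $\operatorname{var}(Z)\le1/n$ and $n\varrho^2\ge d_2$, Chebyshev's inequality proves the claim.

*Case $\tau>b$.* Let $\phi_i=\pm be_1$ with probability $1/(2b^2)$ each, and let $\phi_i=0$ otherwise. Put $j=\lfloor d_2/\{2\log(2n)\}\rfloor$. The event that the first $j$ vectors equal $be_1$ and all others vanish has probability at least

$$(2n)^{-j}e^{-2n/b^2}\ge e^{-d_2}.$$

On this event, $Z=jb/n\ge c\varrho$.

*From $Z$ to the error.* Let $\Theta^*=Le_1e_2^{\mathrm T}$ and $\Delta=\widehat\Theta^{\mathrm H}-\Theta^*$. The gradient of the loss at $\Theta$ is $-n^{-1}\sum_ix_i\Psi(y_i-\Theta^{\mathrm T}x_i)^{\mathrm T}$. At $\Theta^*$, its $(1,1)$ entry is $-Z$.

The event $\|\mathbb X\|_2\le C\sqrt n$ is independent of $Z$ and has probability at least $1/2$. On it, the Lipschitz property of $\Psi$ and the first-order condition give

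$$|Z|\le C\|\Delta\|_{\mathrm F}+\lambda|H_{11}|$$

for some matrix $H$ with $\|H\|_2\le1$ and $\langle H,\widehat\Theta^{\mathrm H}\rangle=\|\widehat\Theta^{\mathrm H}\|_*$. These two properties imply $LH_{12}\ge L-2\|\Delta\|_*$. Therefore

$$H_{11}^2\le1-H_{12}^2\le2(1-H_{12})\le4\sqrt{d_2}\,\|\Delta\|_{\mathrm F}/L.$$

Choose $L$ so large that $\lambda|H_{11}|\le c\varrho/2$ whenever $\|\Delta\|_{\mathrm F}\le\varrho$. Then $|Z|\ge c\varrho$ forces $\|\Delta\|_{\mathrm F}\gtrsim\varrho$. ∎
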